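\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,xcolor,hyperref}
\usepackage[framemethod=TikZ]{mdframed}
\mdfsetup{skipabove=10pt,skipbelow=5pt,roundcorner=4pt,backgroundcolor=black!5}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{result}{Result}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Exact Node Embeddings by Local Encoders:\\ Dimension $2c+1$ Is Optimal at One Hop,\\ and a Tight Trade-off at Every Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse networks can be reconstructed without error from the dot products of short vectors. Chanpuriya, Musco, Sotiropoulos and Tsourakakis (NeurIPS 2020) show that dimension $2c+1$ suffices for graphs of maximum degree $c$, and hence that $O(\sqrt n)$ suffices for preferential attachment graphs. Their construction is local: it computes the embeddings of a node from its label and its adjacency list. Later work replaces the maximum degree by the arboricity, which can be far smaller, but uses a decomposition of the whole graph.

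We determine how far these bounds can be improved without giving up locality. For encoders that read one adjacency list, they cannot be improved at all. Dimension $2c+1$ is \emph{exactly} optimal, even on forests, and dimension $o(\sqrt n)$ fails with high probability on randomly labeled preferential attachment graphs. A second hop reduces $\sqrt n$ to $O(\log n)$. For encoders that read $r$ hops, the optimal dimension on $n$-node graphs of arboricity $\alpha$ and maximum degree $c$ is $\Theta(\min\{c,\alpha^{1-1/r}n^{1/r}\})$, with absolute constants. Our lower bounds allow unlimited computation and numerical precision.
\end{abstract}

\section{Introduction}\label{sec:intro}

A node embedding method describes a graph $G$ on $[n]=\{1,\dots,n\}$ by assigning short vectors to its nodes. The strictest test of such a description is whether $G$ can be read back from it. Let node $i$ receive vectors $x_i,y_i\in\R^k$, the rows of matrices $X$ and $Y$. The embedding is \emph{exact} if $\sigma(XY^T)$ is the adjacency matrix of $G$, where $\sigma(t)=\max(0,\min(1,t))$ acts on each entry.

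Chanpuriya et al.\ \cite{CMST20} show that graphs of maximum degree $c$ have exact embeddings of dimension $2c+1$. For preferential attachment graphs, this gives dimension $O(\sqrt n)$. These bounds look wasteful, since a few hubs determine them. Indeed, dimension $O(\alpha^2)$ suffices whenever the edges can be split into $\alpha$ forests \cite{CRR+23}. In particular, forests and preferential attachment graphs have exact embeddings of constant dimension.

The first construction, however, has a property that the second lacks. It applies one fixed function to each node's label and adjacency list. It therefore embeds an unseen graph without any optimization, and inserting an edge changes only the embeddings of its endpoints. Graph autoencoders, which \cite{CMST20} names as an application, have the same form: a shared encoder reads a small neighborhood of each node. How small can the dimension be for encoders of this kind?

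We answer this question for every neighborhood radius, which we call the \emph{depth} of the encoder. The formal statements are in Section~\ref{sec:theory}. At depth one, the original construction does not waste a single coordinate.

\begin{mdframed}
\begin{result}\label{r1}
An encoder that reads one adjacency list needs dimension exactly $2c+1$ on graphs of maximum degree $c$. This remains true on forests.
\end{result}
\end{mdframed}

The lower bound holds even if the encoder knows the graph up to relabeling. For example, it holds for a disjoint union of copies of $K_{c,c}$, although this graph has an exact embedding of dimension $3$. Our second result shows that the dependence on the maximum degree is also unavoidable on average.

\begin{mdframed}
\begin{result}\label{r2}
On randomly labeled preferential attachment graphs, the threshold dimension for encoders of depth one is $\sqrt n$. At depth two, dimension $O(\log n)$ suffices.
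\end{result}
\end{mdframed}

Finally, we find the rate at which arboricity replaces maximum degree as the depth grows.

\begin{mdframed}
\begin{result}\label{r3}
On $n$-node graphs of arboricity $\alpha$ and maximum degree $c$, the optimal dimension at depth $r$ is $\min\{c,\alpha^{1-1/r}n^{1/r}\}$, up to an absolute constant factor.
\end{result}
\end{mdframed}

Table~\ref{tab:intro} summarizes the consequences. All our lower bounds concern one encoder that must handle a family of labeled graphs. They do not apply to embeddings fitted to a single labeled graph, such as the logistic PCA embeddings computed in \cite{CMST20}.

\begin{table}[h]
\centering\small
\begin{tabular}{lccc}
\toprule
Graphs & Earlier upper bound & \textbf{Depth $1$} & \textbf{Depth $r\ge2$}\\
\midrule
Maximum degree $c$ & $2c+1$ (local) & $2c+1$ & $\Theta(c)$\\
Forests of maximum degree $c$ & $O(1)$ (global) & $2c+1$ & $\Theta(\min\{c,n^{1/r}\})$\\
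Arboricity $\alpha$ & $O(\alpha^2)$ (global) & $\Theta(n)$ & $\Theta(\alpha^{1-1/r}n^{1/r})$\\
Preferential attachment & $O(\sqrt n)$ (local), $O(1)$ (global) & $\Theta(\sqrt n)$ & $O(\log n)$\\
\bottomrule
\end{tabular}
\caption{\label{tab:intro}Optimal dimension of exact local encoders. The earlier bounds are from \cite{CMST20,CRR+23}. The exact values at depth $1$ assume $n\ge 12c+6$.}
\end{table}

\section{Related Work}\label{sec:related}

\paragraph{Local encoders.} Some graph autoencoders apply a neural network to each row of the adjacency matrix \cite{WCZ16}. Others use a few rounds of message passing \cite{KW16}, or just one \cite{SHV20}. Loukas \cite{Lou20} relates message passing to distributed computing and derives lower bounds on depth and width. Those bounds rely on limiting the number of bits in a message. We allow arbitrary messages, and our only bottleneck is the final dot product. Lee, Zhang and Kondor \cite{LZK24} prove dimension lower bounds for the decoder $XX^T$, and Nakis et al.\ \cite{NHFM25} search for small exact embeddings of real networks. Neither bounds the dimension in terms of the encoder's depth.

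We borrow two ideas from distributed computing. One is the peeling procedure of Barenboim and Elkin \cite{BE10}. The other is Linial's observation that a local algorithm cannot tell a tree from a regular graph of large girth \cite{Lin92}.

\paragraph{Sign-rank.} Up to an additive $1$, the least dimension of an exact embedding is the sign-rank of the adjacency matrix. Counting sign patterns, as introduced by Alon, Frankl and R\"odl \cite{AFR85}, shows that some graphs of maximum degree $c$ need dimension $\Omega(c)$. The matrix whose rows are all the subsets of size at most $c$ of a large set has sign-rank exactly $2c+1$ \cite{AMY17}; see \cite{WYL+26} for a version in information retrieval. Its columns have unbounded degree. In our setting, that example speaks only to encoders in which $y_j$ ignores the neighbors of $j$.

When both vectors depend on adjacency lists, most pairs of lists impose no constraint, and we face a partial sign matrix. Hatami, Hosseini and Meng \cite{HHM23} applied the Borsuk--Ulam theorem to partial sign matrices, and Frick, Hosseini and Vasileuski \cite{FHV26} developed a general topological method. Our proof of Result~\ref{r1} follows their approach. Its new part is the odd map built from adjacency lists.

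\paragraph{Exact embeddings of sparse graphs \cite{CMST20}.} Seshadhri et al.\ \cite{SSSG20} proved that $\sigma(XX^T)$ needs nearly linear dimension to produce sparse graphs with many triangles. In response, Chanpuriya et al.\ gave the following bound for $\sigma(XY^T)$, using the polynomial method of \cite{AFR85}.

\begin{theorem}[\cite{CMST20}]\label{thm:old}
Every graph of maximum degree at most $c$ has an exact embedding of dimension $2c+1$.
\end{theorem}

We recall a version of the construction. For $S\subseteq[n]$, let
\begin{equation}\label{eq:poly}
p_S(t)=1-2\prod_{s\in S}(t-s)^2 .
\end{equation}
This polynomial equals $1$ on $S$ and is at most $-1$ at all other integers. Let $x_i$ be the coefficient vector of $p_{N(i)}$, where $N(i)$ is the set of neighbors of $i$. Let $y_j=(1,j,\dots,j^{2c})$. Then $\ip{x_i}{y_j}=p_{N(i)}(j)$, so the embedding is exact. The $O(\alpha^2)$ bound of \cite{CRR+23} multiplies two such polynomials, after orienting the whole graph with out-degree at most $\alpha$.

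\section{Theoretical Results}\label{sec:theory}

Graphs are simple and undirected, and we identify each node with its label in $[n]$. The \emph{arboricity} of a graph is the least number of forests that cover its edges.

The \emph{depth-$r$ view} of node $i$ consists of the label $i$ and all labeled edges with an endpoint at distance at most $r-1$ from $i$. Thus the depth-one view is $(i,N(i))$. An \emph{encoder} of depth $r$ and dimension $k$ is an arbitrary function from depth-$r$ views to pairs $(x,y)\in\R^k\times\R^k$. It may depend on $n$ and on the family of input graphs. It is \emph{exact on $G$} if applying it at every node gives an exact embedding of $G$. Any network that starts from the labels and runs $r$ rounds of message passing is an encoder of depth $r$.

An embedding is \emph{correct on the pair} $(i,j)$ if $\ip{x_i}{y_j}>0$ holds exactly when $ij$ is an edge. Our lower bounds use only correctness on pairs of distinct nodes. They therefore also apply to a logistic decoder rounded at $1/2$.

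\begin{theorem}[Optimality of $2c+1$ at Depth One]\label{thm:one}
Let $c\ge1$ and $n\ge12c+6$. Let $G$ be an $n$-node graph that contains
\begin{itemize}
\item two adjacent nodes of degree $c$ with no common neighbor, and
\item two distinct nonadjacent nodes of degree $c$ with no common neighbor.
\end{itemize}
Every depth-one encoder that is exact on all relabelings of $G$ has dimension at least $2c+1$.
\end{theorem}

Some forests of maximum degree $c$ satisfy the hypotheses: take two double stars and add isolated nodes. Together with \eqref{eq:poly}, this gives Result~\ref{r1}. A disjoint union of sufficiently many copies of $K_{c,c}$ also satisfies them. That graph is regular, so telling the encoder the degrees of the neighbors does not improve the bound $2c+1$.

The geometric content of the theorem is the following lemma. Let $I=[2c+1]$, and call a set $U\subseteq I$ \emph{small} if $|U|\le c$. Exactly one of $U$ and $I\setminus U$ is small.

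\begin{lemma}\label{lem:top}
Suppose that $\R^k$ contains a vector $z$, vectors $x_U$ for all small $U$, and vectors $y_{s,U}$ for all small $U$ and $s\in U$, such that
\begin{enumerate}
\item[(i)] $\ip{x_{U'}}{y_{s,U}}>0$ whenever $s\in U'\subseteq U$;
\item[(ii)] $\ip{x_{U'}}{y_{s,U}}\le0$ whenever $U'\cap U=\emptyset$;
\item[(iii)] $\ip{x_U}{z}>0$ for every small $U$.
\end{enumerate}
Then $k\ge2c+1$.
\end{lemma}

\begin{proof}
Put $f(U)=x_U$ if $U$ is small, and $f(U)=-x_{I\setminus U}$ otherwise. Then $f(I\setminus U)=-f(U)$. For $u$ on the boundary of the cube $[-1,1]^I$, define
\[
U_t(u)=\{s\in I:u_s>t\},\qquad \phi(u)=\int_{-1}^1 f(U_t(u))\,dt .
\]
The sets $U_t(u)$ and $U_t(u')$ differ only for a set of $t$ of measure at most $\|u-u'\|_1$, so $\phi$ is continuous. Also $U_t(-u)=I\setminus U_{-t}(u)$ for all but finitely many $t$, so $\phi(-u)=-\phi(u)$.

We claim that $\phi(u)\ne0$. Replacing $u$ by $-u$ if necessary, assume that $u_s=1$ for some $s$. The sets $U_t=U_t(u)$, for $-1<t<1$, are nested and all contain $s$. If almost none of them is small, then $\ip{\phi(u)}{z}<0$ by (iii). Otherwise, let $U$ be the largest small one. When $U_t$ is small, $\ip{f(U_t)}{y_{s,U}}>0$ by (i). When $U_t$ is not small, it contains $U$, so $\ip{f(U_t)}{y_{s,U}}\ge0$ by (ii). Hence $\ip{\phi(u)}{y_{s,U}}>0$, which proves the claim.

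Radial projection identifies the boundary of the cube with the sphere $S^{2c}$. By the Borsuk--Ulam theorem \cite{Mat03}, every continuous odd map $S^{2c}\to\R^k$ with $k\le2c$ has a zero. Thus $k\ge2c+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
A \emph{star} is a pair $(i,S)$ with $S\subseteq[n]\setminus\{i\}$ and $|S|=c$. Write $x(i,S),y(i,S)\in\R^k$ for the output of the encoder on it. Two stars $(i,S)$ and $(j,T)$ are \emph{linked} if $j\in S$, $i\in T$ and $S\cap T=\emptyset$. They are \emph{disjoint} if $S\cup\{i\}$ and $T\cup\{j\}$ are disjoint. By hypothesis, every linked pair and every disjoint pair occurs as a pair of views in some relabeling of $G$. Hence $\ip{x(i,S)}{y(j,T)}$ is positive for linked stars and nonpositive for disjoint stars. Every star is linked to some star, so $x(i,S)\ne0$.

A \emph{block} consists of $6c+3$ distinct labels
\[
a_0,\dots,a_{2c+1},\qquad b_1,\dots,b_{2c+1},\qquad a'_1,\dots,a'_c,\qquad b'_1,\dots,b'_c .
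\]
For a small set $U$, put
\[
S_U=\{b_s:s\in U\}\cup\{b'_1,\dots,b'_{c-|U|}\},\qquad
T_U=\{a_s:s\in U\}\cup\{a'_1,\dots,a'_{c-|U|}\}.
\]
With the convention $\min\emptyset=0$, define
\[
x_U=x(a_{\min U},S_U),\qquad y_{s,U}=y(b_s,T_U)\quad(s\in U).
\]
The stars $(a_{\min U'},S_{U'})$ and $(b_s,T_U)$ are linked if $s\in U'\subseteq U$, and disjoint if $U'\cap U=\emptyset$. So every block satisfies conditions (i) and (ii) of Lemma~\ref{lem:top}.

To obtain (iii), take two disjoint blocks. If some $z$ satisfies (iii) for the first block, we are done. Otherwise, by separation, $0$ is a convex combination of the vectors $x_U$ of the first block. Let $x^*\ne0$ be one that has a positive coefficient. Each vector $y_{s,U}$ of the second block has nonpositive dot product with every term of this combination, so it is orthogonal to $x^*$.

Project all vectors of the second block onto the orthogonal complement of $x^*$. This preserves the products in (i) and (ii), and leaves $k-1$ dimensions. Now append a coordinate $1$ to each $x_U$ and a coordinate $0$ to each $y_{s,U}$. The resulting vectors in $\R^k$ satisfy all three conditions, with $z$ the last basis vector. Lemma~\ref{lem:top} gives $k\ge2c+1$.
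\end{proof}

\paragraph{Preferential Attachment Graphs.} Theorem~\ref{thm:one} uses every labeling. One might hope that an encoder which only has to succeed with high probability can do much better. Fix $m\ge1$. Let $G_{n,m}$ be the preferential attachment graph of Barab\'asi and Albert \cite{BA99}, as defined by Bollob\'as and Riordan \cite{BR04}, with $m$ edges per new node. We delete loops, merge parallel edges, and label the nodes by an independent uniform permutation of $[n]$.

\begin{theorem}[Local Encoders for Preferential Attachment]\label{thm:pa}
Fix $m\ge1$ and let $n\to\infty$.
\begin{enumerate}
\item[(a)] Every depth-one encoder of dimension $k=o(\sqrt n)$ is exact on $G_{n,m}$ with probability $o(1)$.
\item[(b)] There is a depth-two encoder of dimension $O(m^2\log n)$ that is exact on $G_{n,m}$ with probability $1-o(1)$.
\end{enumerate}
\end{theorem}

For any $g(n)\to\infty$, the maximum degree is at most $g(n)\sqrt n$ with high probability \cite{FFF05}. So the construction \eqref{eq:poly} succeeds whenever $k/\sqrt n\to\infty$, and part (a) locates the threshold. The random labels matter: if labels revealed arrival times, Lemma~\ref{lem:levels} below would give dimension $4m+2$ at depth one.

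The obstacle in (a) is an edge between two hubs. Neither hub can tell which of its roughly $\sqrt n$ neighbors is the other hub. We show that the two views are distributed like a row and a column of a large random matrix, whose common entry the decoder must predict. The following standard counting bound rules this out in low dimension. It is the argument of \cite{AFR85} combined with concentration, as in \cite{SAJ04}.

\begin{lemma}[Random Edges Cannot Be Predicted]\label{lem:count}
Let $k\ge1$, and let $F$ be a graph of average degree at least $300k$. Let $Z$ be a uniformly random subset of $E(F)$. Assign a vector $z_v\in\R^k$ to each node $v$, in any way that may depend on $Z$. For an independent uniform edge $uv$ of $F$,
\[
\Pr\big[\ \ip{z_u}{z_v}>0\iff uv\in Z\ \big]<4/5 .
\]
\end{lemma}

For upper bounds, we let one endpoint of each pair overrule the other.

\begin{lemma}[Embedding from Levels]\label{lem:levels}
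Fix $n$, $R$ and $D$. Suppose that each node $i$ has a level $\ell(i)\in\{0,\dots,R\}$, and that each set $S_i=\{j\in N(i):\ell(j)\ge\ell(i)\}$ has size at most $D$. Then there is an exact embedding of dimension $4D+2$ in which $x_i$ and $y_i$ are fixed functions of $(i,\ell(i),S_i)$.
\end{lemma}

\begin{proof}
Let $L=2n^{2D}+1$, so that $1\le|p_{S_i}(j)|\le L-1$ for all $i,j\in[n]$. Let $q_i\in\R^{2D+1}$ be the coefficient vector of $L^{R-\ell(i)}p_{S_i}$, and let $v_i=(1,i,\dots,i^{2D})$. Set $x_i=(q_i,v_i)$ and $y_i=(v_i,q_i)$. Then
\[
\ip{x_i}{y_j}=L^{R-\ell(i)}p_{S_i}(j)+L^{R-\ell(j)}p_{S_j}(i).
\]
By symmetry, assume $\ell(i)\le\ell(j)$. The first term is positive exactly when $ij$ is an edge. If the levels are equal, the second term has the same sign. Otherwise the first term exceeds the second in absolute value by at least $1$. In both cases the sum is at least $1$ on edges and at most $-1$ on all other pairs.
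\end{proof}

Theorem~\ref{thm:pa}(b) uses degrees as levels. We prove Lemma~\ref{lem:count} and Theorem~\ref{thm:pa} in Appendix~\ref{app}.

\paragraph{Trading Depth for Dimension.} Let $\mathcal G(n,\alpha,c)$ be the family of graphs on $[n]$ with arboricity at most $\alpha$ and maximum degree at most $c$. Let $K_r(n,\alpha,c)$ be the least dimension of a depth-$r$ encoder that is exact on this whole family.

\begin{theorem}[Depth--Dimension Trade-off]\label{thm:trade}
For all integers $n\ge2$, $r,c\ge1$ and $1\le\alpha\le n$,
\[
\frac{Q}{1200}\le K_r(n,\alpha,c)\le14\,Q,\qquad\text{where } Q=\min\big\{c,\ \alpha(n/\alpha)^{1/r}\big\}.
\]
The lower bound also holds for a randomly chosen encoder that, for each graph in the family and each pair of distinct nodes, is correct on that pair with probability at least $4/5$.
\end{theorem}

\begin{proof}[Proof of the upper bound]
The construction \eqref{eq:poly} has dimension $2c+1\le3c$. For the other term, let $D=\lceil2\alpha(n/\alpha)^{1/r}\rceil$ and peel the graph as in \cite{BE10}. Start with $V_1=[n]$. Let $V_{t+1}$ consist of the nodes of $V_t$ that have more than $D$ neighbors in $V_t$. The set $V_t$ spans at most $\alpha|V_t|$ edges, so
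\[
|V_{t+1}|\le\frac{2\alpha}{D}|V_t|\le(n/\alpha)^{-1/r}|V_t| .
\]
Hence $|V_r|\le\alpha(n/\alpha)^{1/r}\le D$, and $V_{r+1}$ is empty. Let $\ell(i)\le r$ be the largest $t$ with $i\in V_t$. Then $i$ has at most $D$ neighbors of level at least $\ell(i)$.

By induction on $t$, the depth-$(t-1)$ view of a node determines whether it lies in $V_t$. So its depth-$(r-1)$ view determines its level, and its depth-$r$ view determines the levels of its neighbors. Lemma~\ref{lem:levels} gives a depth-$r$ encoder of dimension $4D+2\le14\alpha(n/\alpha)^{1/r}$.
\end{proof}

For the lower bound, we run the encoder on a graph that has degree at least $Q/4$ and may have far more than $n$ nodes. Labels are repeated, in such a way that the neighborhood of every edge looks like a legal input. The encoder must then reconstruct every subgraph, which contradicts Lemma~\ref{lem:count}. The details are in Appendix~\ref{app}. Taking $c=n$ gives the following.

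\begin{corollary}\label{cor:depth}
On $n$-node forests, the optimal dimension at depth $r$ is $\Theta(n^{1/r})$. On graphs of arboricity $\alpha<n$, an exact encoder of dimension $k$ has depth at least $\log(n/\alpha)/\log(1200k/\alpha)$, while depth $\lceil\log_2(n/\alpha)\rceil$ suffices for dimension $28\alpha$.
\end{corollary}

In particular, for fixed $\alpha$, any message-passing network that matches the guarantee of \cite{CRR+23} needs $\Omega(\log n)$ layers, however wide its hidden layers are.

\section{Open Problems}\label{sec:open}

We determine the exact dimension only at depth one. Is $2c+1$ still optimal for deterministic encoders of any fixed depth, once $n$ is large? Our topological argument does not extend, because at depth two adjacent nodes see each other's lists and these can no longer be varied separately. For preferential attachment graphs at depth two, we have no lower bound to match $O(\log n)$. One can also ask for a single vector per node, decoded by a fixed symmetric bilinear form. At depth one, Theorem~\ref{thm:one} and Lemma~\ref{lem:levels} place the optimal dimension for that model between $2c+1$ and $4c+2$. Finally, our constructions use large numbers, and we have not tested whether trained encoders follow the trade-off of Theorem~\ref{thm:trade}.

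\appendix

\section{Deferred Proofs}\label{app}

\subsection{The counting bound}

We use Warren's theorem \cite{War68}, in the form that allows zero signs \cite{Alo95}: if $M\ge N$, then $M$ real polynomials of degree at most $d$ in $N$ variables take at most $(8edM/N)^N$ sign patterns in $\{-,0,+\}^M$.

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Let $M=|E(F)|$ and $N=k|V(F)|$, so that $\rho=M/N\ge150$. The products $\ip{z_u}{z_v}$, for $uv\in E(F)$, are $M$ quadratic polynomials in $N$ variables. The number of possible sets $\{uv\in E(F):\ip{z_u}{z_v}>0\}$ is therefore at most $(16e\rho)^{M/\rho}\le e^{M/16}$. Here we used that $\ln(16e\rho)/\rho$ is decreasing and is below $0.059$ at $\rho=150$.

By Hoeffding's inequality, a fixed set agrees with $Z$ on at least $3M/4$ edges with probability at most $e^{-M/8}$. By a union bound, some possible set does so with probability at most $e^{-M/16}$. The probability in the lemma is thus at most $3/4+e^{-M/16}<4/5$, since $M\ge150$.
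\end{proof}

\subsection{The lower bound at every depth}

We need a finite regular graph that can be labeled, with few labels, so that no edge sees a label twice. We build it by matching compatible neighborhoods, in the spirit of \cite{Lei82,Lin92}.

\begin{lemma}\label{lem:host}
For all $\Delta,r\ge1$ there are a finite $\Delta$-regular bipartite graph $H$ and a coloring $\chi$ of its nodes by at most $2\Delta^r$ colors with the following property. For every edge $uv$, the edges with an endpoint at distance at most $r-1$ from $u$ or $v$ form a tree $T_{uv}$ whose nodes have distinct colors.
\end{lemma}

\begin{proof}
Consider the group generated by $g_1,\dots,g_\Delta$ subject only to $g_e^2=1$. Its Cayley graph, with edges $\{w,wg_e\}$, is the $\Delta$-regular tree. Let $B$ be the set of reduced words of length at most $r$, and let $B_e=B\cup g_eB$. Each $B_e$ has size
\[
q=2\sum_{i=0}^r(\Delta-1)^i\le2\Delta^r .
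\]
Let $\Omega$ be the set of injections $B\to[q]$. Call $\lambda,\lambda'\in\Omega$ \emph{$e$-compatible} if there is an injection $\Lambda:B_e\to[q]$ with
\[
\lambda(w)=\Lambda(w)\quad\text{and}\quad\lambda'(w)=\Lambda(g_ew)\qquad\text{for all }w\in B .
\]
This relation is symmetric, since $g_e^2=1$. It defines a bipartite graph, with at least one edge, between two copies of $\Omega$. Permutations of $[q]$ preserve this graph and act transitively on each side. So the graph is regular and has a perfect matching $M_e$. Let $H=M_1\cup\dots\cup M_\Delta$, and let $\chi(\lambda)=\lambda(1)$.

Write $\lambda\cdot w$ for the node reached from $\lambda$ by following the matchings named by the letters of $w$, from left to right. We claim that $\chi(\lambda\cdot w)=\lambda(w)$ for all $w\in B$. This is clear for $w=1$. Otherwise write $w=g_ew'$ with $w'$ shorter. Let $\lambda'=\lambda\cdot g_e$, and let $\Lambda$ witness the compatibility of $\lambda$ and $\lambda'$. By induction,
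\[
\chi(\lambda\cdot w)=\chi(\lambda'\cdot w')=\lambda'(w')=\Lambda(g_ew')=\lambda(w).
\]

Now fix an edge $\lambda\lambda'$ of $M_e$, with witness $\Lambda$. Applying the claim at both endpoints gives $\chi(\lambda\cdot w)=\Lambda(w)$ for all $w\in B_e$. Hence $w\mapsto\lambda\cdot w$ maps the subtree on $B_e$ injectively into $H$, onto nodes of distinct colors. Its image is $T_{\lambda\lambda'}$. In particular, the $\Delta$ neighbors of $\lambda$ are distinct, so $H$ is simple.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:trade}]
Set
\[
a=\min\{\alpha,c,\lfloor n/2\rfloor\},\qquad
\Delta=\Big\lfloor\min\big\{c/a,\ (n/(2a))^{1/r}\big\}\Big\rfloor\ge1 .
\]
Then $a\Delta\le c$ and $2a\Delta^r\le n$. We check that $a\Delta\ge Q/4$. If $a=\alpha$, rounding loses at most a factor $2$, and so does replacing $n$ by $n/2$. If $a=c$, then $a\ge Q$. If $a=\lfloor n/2\rfloor$, then $a\ge n/3\ge Q/3$.

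Take $H$ and $\chi$ from Lemma~\ref{lem:host}. Let $F$ have node set $V(H)\times[a]$, with $(u,i)$ adjacent to $(v,j)$ whenever $uv\in E(H)$. This graph is bipartite and $a\Delta$-regular. Give $(u,i)$ the label $(\chi(u),i)$. There are at most $2a\Delta^r\le n$ such labels, and we identify them with elements of $[n]$.

Fix $Z\subseteq E(F)$ and an edge $f$ of $F$, lying over $uv\in E(H)$. Keep only the edges of $Z$ that lie over edges of $T_{uv}$. The nodes over $T_{uv}$ have distinct labels. Replacing them by their labels and adding isolated nodes therefore gives a graph $G_{Z,f}$ on $[n]$.

The maximum degree of $G_{Z,f}$ is at most $a\Delta\le c$. To bound its arboricity, root $T_{uv}$. For each $i\in[a]$, the edges whose endpoint nearer the root has second coordinate $i$ form a forest. So the arboricity is at most $a\le\alpha$, and $G_{Z,f}\in\mathcal G(n,\alpha,c)$. Moreover, the depth-$r$ views of both endpoints of $f$ in $(V(F),Z)$ lie over $T_{uv}$. As labeled views, they coincide with the corresponding views in $G_{Z,f}$.

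Apply the encoder to every labeled view in $(V(F),Z)$. Keep the vector $x$ on one side of $F$ and the vector $y$ on the other. For every $Z$ and $f$, the guarantee on $G_{Z,f}$ shows that the dot product along $f$ correctly decides whether $f\in Z$, with probability at least $4/5$ over the encoder. By averaging, some fixed encoder is correct with probability at least $4/5$ over uniform $Z$ and $f$. Lemma~\ref{lem:count} forces $300k>a\Delta\ge Q/4$.
\end{proof}

\subsection{Preferential attachment}

In this subsection we name nodes by their arrival times $1,\dots,n$. The encoder sees only their random labels.

We use the description of the model by Bollob\'as and Riordan \cite{BR04}. Let $R_1<\dots<R_{mn}$ be the order statistics of $mn$ independent variables with density $2x$ on $[0,1]$. Put $W_0=0$, $W_t=R_{mt}$ and $w_t=W_t-W_{t-1}$. Given these values, choose independent uniform points $L_i\in[0,R_i]$. Edge $i$ joins its \emph{owner} $\lceil i/m\rceil$ to its \emph{target}, the node $t$ with $L_i\in(W_{t-1},W_t]$.

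Thus the targets are conditionally independent. Edge $i$ has target $t$ with conditional probability at most $w_t/R_i$, with equality when $t$ is earlier than the owner. The $R_i^2$ are uniform order statistics, so we may take
\[
R_i=\sqrt{\Gamma_i/\Gamma_{mn+1}},
\]
where $\Gamma_i$ is the $i$th partial sum of one infinite sequence of independent exponential variables of mean $1$. Almost surely $\Gamma_i/i\to1$.

\begin{proof}[Proof of Theorem~\ref{thm:pa}(a)]
Assume $k\ge1$, and let $D=300k=o(\sqrt n)$. Fix an integer $h\ge1$ and $\varepsilon>0$. We show that the success probability is at most $(4/5)^h+\varepsilon+o(1)$. Since $h$ and $\varepsilon$ are arbitrary, this suffices.

\medskip\noindent\textbf{Step 1: a likely event.}
Let $T$ be a large constant, and call $C=[T+2h]$ the \emph{core}. A node outside $C$ is a \emph{private neighbor} of $u\in C$ if $u$ is its only neighbor in $C$. It is \emph{remote} if it has no neighbor in $C$. Let $\mathcal E$ be the event that both of the following hold.
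\begin{enumerate}
\item[(E1)] The $2hm$ edges owned by $T+1,\dots,T+2h$ have distinct targets. These targets lie in $[T]$ and are pairwise nonadjacent.
\item[(E2)] Each core node has at least $D$ private neighbors, and at least $2hD$ nodes are remote.
\end{enumerate}

Let $\delta_T=\max_{t\in C}w_t/W_T$. This ratio does not depend on $n$. It tends to $0$ almost surely as $T\to\infty$, because $\sqrt{\Gamma_{mt}}-\sqrt{\Gamma_{m(t-1)}}=o(\sqrt t)$. Condition on $\Gamma$ and on the edges owned by $[T]$. The edges in (E1) are independent, and each hits any given node with probability at most $\delta_T$. So each has a target outside $[T]$ with probability at most $2h\delta_T$.

If one of these edges has target $u\in[T]$, a given second one hits $u$, or a target of one of the $m$ edges owned by $u$, with probability at most $(m+1)\delta_T$. Summing over edges and ordered pairs of edges, (E1) fails with conditional probability $O_{h,m}(\delta_T)$. By bounded convergence, we can fix $T$ so that (E1) fails with probability at most $\varepsilon$, for all large $n$.

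For (E2), condition on $\Gamma$ and consider the nodes $s>n/2$. Each is remote with probability at least
\[
1-mW_{T+2h}/W_{\lfloor n/2\rfloor}=1-o(1).
\]
For $u\in C$, the first edge of $s$ hits $u$ and its other edges miss $C$ with probability at least $(1-o(1))w_u$. These events are independent for different $s$. Almost surely, $\sqrt n\,w_u$ converges to a positive limit. The conditional expected number of private neighbors of $u$ among these nodes is therefore $\Omega(\sqrt n)$, and that of remote nodes is $\Omega(n)$. Chebyshev's inequality and bounded convergence show that (E2) has probability $1-o(1)$. Hence $\Pr[\mathcal E]\ge1-\varepsilon-o(1)$.

\medskip\noindent\textbf{Step 2: $h$ independent tests.}
Assume $\mathcal E$. For $j\in[h]$, let $v_j=T+2j-1$ and $v'_j=T+2j$. Let $u_j<u'_j$ be the two targets of their first edges. \emph{Switch $j$} exchanges these two targets. It preserves $\mathcal E$, the private neighbors and the remote nodes. It also preserves the probability of the list of all targets. Indeed, if the two edges have indices $i$ and $i'$, then given $\Gamma$ they contribute the factor $w_{u_j}w_{u'_j}/(R_iR_{i'})$ both before and after the switch.

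For each $j$, form two collections of $D$ pairs of nodes:
\begin{itemize}
\item $\mathcal A_j$ contains $\{u_j,u'_j\}$ and $D-1$ pairs, each made of a private neighbor of $v_j$ and a remote node;
\item $\mathcal B_j$ contains $\{v_j,v'_j\}$ and $D-1$ pairs, each made of a private neighbor of $u_j$ and a remote node.
\end{itemize}
By (E2), all these pairs can be chosen disjoint. We always take the earliest available nodes, so that the choice depends on neither the switches nor the labels. By (E1) and the definitions, $u_j$ is adjacent to exactly one node of each pair in $\mathcal B_j$, and to no other paired node. Likewise, $v_j$ is adjacent to exactly one node of each pair in $\mathcal A_j$, and to no other paired node.

Condition on the following data:
\begin{itemize}
\item the list of all targets, up to the $h$ switches;
\item the labels of all unpaired nodes;
\item for each of the $2h$ collections, the unordered set of its $D$ unordered pairs of labels.
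\end{itemize}
What remains random is the state of each switch, the assignment of label pairs to node pairs within each collection, and the order of the labels within each pair. All these choices are independent and uniform. The views of $u_j$ and $v_j$, and whether these nodes are adjacent, depend only on the choices with index $j$. So the $h$ events that the encoder is correct on $(u_j,v_j)$ are conditionally independent. It remains to bound the conditional probability of each by $4/5$.

\medskip\noindent\textbf{Step 3: one test.}
Fix $j$. Name the label pairs of $\mathcal A_j$ as $\{a(s,+1),a(s,-1)\}$ for $s\in[D]$, and those of $\mathcal B_j$ as $\{b(t,+1),b(t,-1)\}$ for $t\in[D]$. Apart from fixed sets of labels, the two views are as follows, for some $\beta,\gamma\in\{\pm1\}^D$.
\begin{itemize}
\item Node $u_j$ has label $a(s,\eta)$, and its neighbors have labels $b(t',\beta_{t'})$ for $t'\in[D]$.
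\item Node $v_j$ has label $b(t,\theta)$, and its neighbors have labels $a(s',\gamma_{s'})$ for $s'\in[D]$.
\end{itemize}
Let $\xi=1$ if the two nodes are adjacent, and $\xi=-1$ otherwise. By Step 2, the variables
\[
s,\quad t,\quad\eta,\quad\theta,\quad\xi,\quad(\beta_{t'})_{t'\ne t},\quad(\gamma_{s'})_{s'\ne s}
\]
are independent and uniform. The two remaining coordinates are $\beta_t=\xi\theta$ and $\gamma_s=\xi\eta$.

The same distribution arises if we draw a uniform matrix $M\in\{\pm1\}^{D\times D}$, independent of $s,t,\eta,\theta$, and set
\[
\xi=M_{st},\qquad\beta_{t'}=\theta M_{st'},\qquad\gamma_{s'}=\eta M_{s't}.
\]
Fix $\eta$ and $\theta$. The vector $x$ of $u_j$ is then a function of $(s,M)$, and the vector $y$ of $v_j$ is a function of $(t,M)$. This assigns a vector, depending on $M$, to each node of $K_{D,D}$. The encoder is correct exactly when the dot product on the uniform edge $(s,t)$ predicts $M_{st}$. Since $D=300k$, Lemma~\ref{lem:count} bounds the probability of this by $4/5$.
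\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pa}(b)]
Let $d_t$ be the degree of node $t$, and let $\lambda=2\ln n$. Assume that $n$ is large enough that $\lambda\ge m$. We show that, with high probability, every node $t$ has at most $26m^2\lambda$ neighbors of degree at least $d_t$. A depth-two view determines the degrees of a node and of its neighbors. So Lemma~\ref{lem:levels}, with degrees as levels and $R=n$, then gives the encoder.

Condition on $\Gamma$. A sum $Y$ of independent indicators with mean $\mu$ satisfies $\E e^Y\le e^{2\mu}$ and $\E e^{-Y}\le e^{-\mu/2}$. Hence
\begin{equation}\label{eq:chernoff}
\mu/2-\lambda\le Y\le2\mu+\lambda
\end{equation}
with probability at least $1-2/n^2$.

Let $I_t$ count the edges with target $t$ whose owner $s$ is later than $t$. Its mean is $\mu_t=w_t\sum_{i>mt}1/R_i$. Let $J_t$ count those among them whose owner satisfies $w_s\ge w_t/(8m)$. Then
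\[
\E[J_t\mid\Gamma]\le\sum_{\substack{s>t\\ w_s\ge w_t/(8m)}}\frac{m\,w_t}{W_{s-1}}
\le8m^2\sum_{s=2}^n\frac{w_s}{W_{s-1}} .
\]
Write $w_s/W_{s-1}=\rho_s-1$, where $\rho_s=\sqrt{\Gamma_{ms}/\Gamma_{m(s-1)}}$. Almost surely $\rho_s\to1$, and $\rho-1\le2\ln\rho$ for $1\le\rho\le2$. The last sum is therefore at most $O(1)+\ln(\Gamma_{mn}/\Gamma_m)$, where the constant depends only on $\Gamma$. So, almost surely, that sum is at most $\lambda$ for all large $n$.

With probability $1-o(1)$, this bound holds and all the $I_t$ and $J_t$ satisfy \eqref{eq:chernoff}. Since $I_t/m\le d_t\le I_t+m$, we then have, for every $t$,
\[
\frac{\mu_t}{2m}-\lambda\le d_t\le2\mu_t+2\lambda
\qquad\text{and}\qquad J_t\le17m^2\lambda .
\]

If $\mu_t\le12m\lambda$, then $d_t\le26m\lambda$, and there is nothing more to prove for $t$. Otherwise, let $s>t$ be a neighbor with $d_s\ge d_t$. Then
\[
2\mu_s\ge\frac{\mu_t}{2m}-3\lambda\ge\frac{\mu_t}{4m}.
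\]
The sum $\sum_{i>mt}1/R_i$ decreases in $t$, so $w_s\ge w_t/(8m)$. There are therefore at most $J_t$ such neighbors. Node $t$ also has at most $m$ earlier neighbors, for a total of at most $18m^2\lambda$.
\end{proof}

\end{document}
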